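# A Greedy Proof of the Multiplicative Bound for Markov Random Field MAP estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Markov Random Field (MRF) with nonnegative potentials, $k$ labels and cliques of size at most $p$, one can efficiently compute a labeling worth at least $\frac{1}{k^{p-1}}$ of the Maximum a Posteriori (MAP) value. The known proofs of this bound take the solution of a convex program from a general solver and round it. We give a proof that needs no relaxation and no solver. It consists of two sweeps over the nodes:

1) give each node a distribution over its labels, by an explicit formula;
2) replace each distribution by a best label.

The analysis rests on one monotone quantity and the inequality $t(2-t)\le 1$, and invokes no outside theorem. The algorithm is deterministic and attains the exact constant for all $k$ and $p$. For fixed $p$ it uses a nearly linear number of arithmetic operations.

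## Contents

1. Introduction
2. Markov random field and MAP inference
3. Preliminaries
4. Optimality bound for arbitrary clique size
5. Comparison of the proofs
6. Synthesis and Conclusion

# Chapter 1. Introduction

MAP estimation asks for the most probable joint labeling of an MRF. The problem is NP-hard, so one looks for algorithms with a guaranteed ratio. When the potentials are nonnegative, a uniformly random labeling achieves $1/k^p$ in expectation. Cour [1, Proposition 6.2.1] obtains $1/k^{p-1}$ by maximizing the objective over a product of $\ell_p$ spheres, building on [2, 3].

The same problem is studied as weighted constraint satisfaction. There the same ratio was obtained by rounding a linear program (LP), by Trevisan [4] for $k=2$ and by Serna, Trevisan and Xhafa [5] for general $k$; see also [6]. This is the simplest earlier proof we know. Semidefinite programming gives better ratios for large cliques [7]. Remark 1.1 of the arXiv version of [7] notes that a greedy method reaches $1/k^{p-1}$ up to a constant factor.

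Sequential algorithms with exact constants are known for related problems. The double greedy algorithm [8] has a deterministic fractional form with ratio $\frac12$ for maximum directed cut, a special case of $k=p=2$ (see [9]). Its analysis compares the gain at each step with the damage done to an optimal solution. That analysis was extended to $k$-submodular functions (see [10]), a class that does not cover general MRFs. For MAX SAT, a fractional sweep followed by a rounding sweep can replace the LP [11].

We prove the full $1/k^{p-1}$ bound in this sequential style. We borrow the comparison of gain and damage from [8], the two sweeps from [11], and the mixing with the uniform distribution, with weight $1-1/p$, from [4, 5]. The rounding sweep is the classical method of conditional expectations, also used in [1], and water-filling is a standard device. We believe that the update rule of Algorithm 1 and its invariant are new.

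# Chapter 2. Markov random field and MAP inference

We use the notation of [1]. The nodes are $i\in\{1,\dots,n\}$ and the labels are $a\in\{0,\dots,k-1\}$, with $k\ge2$.

**Definition 2.0.1 (Constraint sets).** The fractional and the discrete labelings are

$$\Omega_s=\Big\{x\in\mathbb R_+^{nk}:\ \sum_a x_{ia}=1\ \ \forall i\Big\},\qquad \Omega_d=\Omega_s\cap\{0,1\}^{nk}.$$

The MAP problem is to maximize over $\Omega_d$ the polynomial

$$\epsilon(x)=\sum_{\alpha\in I}\theta_\alpha\phi_\alpha(x),\qquad \phi_\alpha(x)=\prod_{ia\in\alpha}x_{ia}. \tag{2.0.1}$$

Each index $\alpha$ is a set of pairs $ia$ with at most one pair per node. It has size $|\alpha|\le p$, where $1\le p\le n$. The input is the list of monomials and their coefficients, and we assume $\theta\ge0$ throughout.

A node with fewer than $k$ labels is padded with dummy labels that occur in no monomial. Since $\theta\ge0$, replacing a dummy label by a real one never decreases $\epsilon$. Thus $k$ may be read as the maximum number of labels per node.

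We write $z^+=\max(z,0)$.

# Chapter 3. Preliminaries

## 3.1 Discretization

**Proposition 3.1.1 (Rounding).** *Let $y\ge0$ satisfy $\sum_a y_{ia}\le1$ for all $i$. One sweep over the nodes yields $x_d\in\Omega_d$ with $\epsilon(x_d)\ge\epsilon(y)$.*

*Proof.* With the other nodes fixed, $\epsilon$ has the form $c+\sum_a g_a y_{ia}$ with $g\ge0$. Replacing $(y_{ia})_a$ by the indicator of a label with largest $g_a$ does not decrease it. Do this for each $i$ in turn. □

## 3.2 Balancing the labels of one node

**Proposition 3.2.1 (Balancing).** *Given $P,R\in\mathbb R_+^k$, we can compute in $O(k\log k)$ operations a vector $t\in\mathbb R_+^k$ with $\sum_a t_a=k$ such that, for every label $b$,*

$$k\big(P_b+R_b(2-t_b)^+\big)\ \le\ \sum_a\big(P_at_a+R_a\big). \tag{3.2.1}$$

*Proof.* Call $D_a=P_a+R_a(2-t_a)^+$ the *load* of label $a$. We spend the budget $k$ on lowering the highest loads. For $\lambda\ge M=\max_aP_a$, the least $t_a\ge0$ giving $D_a\le\lambda$ is

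$$t_a=\Big(2-\frac{\lambda-P_a}{R_a}\Big)^+\qquad(t_a=0\text{ if }R_a=0). \tag{3.2.2}$$

Take the least $\lambda\ge M$ for which these values sum to at most $k$. If the sum is below $k$, then $\lambda=M$ by continuity. In that case give the remainder to a label with $P_a=M$, whose load stays equal to $M$.

Now $D_a\le\lambda$ for all $a$, with equality whenever $t_a>0$. Since $t_a(2-t_a)^+\le1$,

$$kD_b\ \le\ k\lambda\ =\ \sum_a t_aD_a\ \le\ \sum_a(P_at_a+R_a).$$

To compute $\lambda$, sort the labels with $R_a>0$ by decreasing $P_a+2R_a$. The positive terms of (3.2.2) form a prefix of this list, so their total is the largest prefix sum of $2-(\lambda-P_a)/R_a$. Hence, with $J$ ranging over the nonempty prefixes,

$$\lambda=\max\Big\{M,\ \max_J\frac{2|J|-k+\sum_{a\in J}P_a/R_a}{\sum_{a\in J}1/R_a}\Big\}. \tag{3.2.3}$$

If the list is empty, $\lambda=M$. □

# Chapter 4. Optimality bound for arbitrary clique size

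## 4.1 Sequential updates

> **Input:** coefficients $\theta\ge0$.
>
> 1. Initialize $y_{ia}=1/k$ for all $i,a$.
>
> 2. For $i=1,\dots,n$, *visit* node $i$. For each $\alpha$ involving $i$, let $w_\alpha=\theta_\alpha\phi_\alpha(y)$, and let $m_\alpha$ be the number of nodes $j>i$ in $\alpha$. Put
> $$P_a=\sum_{\alpha\ni ia}(p-m_\alpha)\,w_\alpha,\qquad R_a=\sum_{\alpha\ni ia}m_\alpha w_\alpha .$$
> Take $t$ from Proposition 3.2.1 and set
> $$y_{ia}=\frac{p-1+t_a}{pk}\qquad\forall a.$$
>
> 3. Round $y$ to $x_d$ by Proposition 3.1.1.

*Algorithm 1: Two-sweep MAP approximation*

The point $y$ stays in $\Omega_s$, because $t\ge0$ and $\sum_at_a=k$. In each sweep, a monomial is evaluated once for each of its nodes. The total cost is therefore $O(p^2|I|+nk\log k)$ arithmetic operations and comparisons.

## 4.2 Multiplicative bound

**Proposition 4.2.1 (The $\frac1{k^{p-1}}$ bound).** *For $\theta\ge0$, Algorithm 1 returns $x_d\in\Omega_d$ with*

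$$\epsilon(x_d)\ \ge\ \frac1{k^{p-1}}\max_{\Omega_d}\epsilon .$$

*Proof.* Let $x^*\in\Omega_d$ be optimal. During step 2, let $r_\alpha$ be the number of nodes of $\alpha$ not yet visited, and define

$$A=\sum_\alpha(p-r_\alpha)\,\theta_\alpha\phi_\alpha(y),\qquad B=\sum_\alpha r_\alpha\,\theta_\alpha\phi_\alpha(y)\,\phi_\alpha(x^*). \tag{4.2.1}$$

We claim that *$A+kB$ never decreases*.

The visit to node $i$ affects only the monomials involving $i$. For $\alpha\ni ia$, write $m=m_\alpha$. The count $r_\alpha$ drops from $m+1$ to $m$, and the weight $w_\alpha$ is multiplied by $s=1+(t_a-1)/p$. We have the identities

$$(p-m)s-(p-m-1)=\frac{(p-m)t_a+m}{p},\qquad (m+1)-ms=\frac{(p-m)+m(2-t_a)}{p}.$$

Multiply by $w_\alpha$ and sum. With $b$ the label of $i$ in $x^*$, the changes in $A$ and $B$ satisfy

$$p\,\Delta A=\sum_a(P_at_a+R_a), \tag{4.2.2}$$

$$-p\,\Delta B=\sum_{\alpha\ni ib}\phi_\alpha(x^*)\,w_\alpha\big[(p-m_\alpha)+m_\alpha(2-t_b)\big]\ \le\ P_b+R_b(2-t_b)^+. \tag{4.2.3}$$

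By (3.2.1), $\Delta A+k\,\Delta B\ge0$, which proves the claim.

At the start, $y$ is uniform and $r_\alpha=|\alpha|$. Every monomial contributes a nonnegative amount to $A+kB$, and one with $\phi_\alpha(x^*)=1$ contributes

$$\theta_\alpha\,\frac{p+(k-1)|\alpha|}{k^{|\alpha|}}\ \ge\ \theta_\alpha\,\frac{p}{k^{p-1}}. \tag{4.2.4}$$

This is an equality if $|\alpha|=p$, and otherwise follows from $k^{|\alpha|}\le k^{p-1}$. So initially $A+kB\ge p\,\epsilon(x^*)/k^{p-1}$.

At the end, every $r_\alpha$ is $0$, so $A+kB=p\,\epsilon(y)$. Therefore $\epsilon(x_d)\ge\epsilon(y)\ge\epsilon(x^*)/k^{p-1}$. □

## 4.3 Finite precision

The constant is unchanged if we count bit operations instead of arithmetic operations.

**Proposition 4.3.1 (Bit complexity).** *For rational $\theta\ge0$, a labeling satisfying the bound of Proposition 4.2.1 can be computed in deterministic polynomial time.*

*Proof.* Scale $\theta$ to be integral, and put $\Theta=\sum_\alpha\theta_\alpha$ and $N=1+nk^p\Theta$. After each visit, round the new values $y_{ia}$ down to multiples of $1/N$. Each $w_\alpha$ then has denominator dividing $(kN)^p$. By (3.2.2) and (3.2.3), all numbers in the algorithm have polynomial length.

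The analysis of a visit used only that $y\ge0$ and that the visited node is still uniform, so it remains valid. Each truncation lowers every $\phi_\alpha(y)$ by at most $1/N$, and hence lowers $A+kB$ by at most $pk\Theta/N$. Proposition 3.1.1 applies to the truncated $y$, so

$$k^{p-1}\epsilon(x_d)\ \ge\ \epsilon(x^*)-\frac{nk^p\Theta}{N}\ >\ \epsilon(x^*)-1 .$$

Both $k^{p-1}\epsilon(x_d)$ and $\epsilon(x^*)$ are integers, and the bound follows. □

# Chapter 5. Comparison of the proofs

## 5.1 What each proof relies on

The whole content of the bound is efficiency, since $x^*$ itself satisfies the inequality.

The proof in [1] maximizes $\epsilon$ subject to $\sum_a x_{ia}^p=1$, which becomes a concave problem after a change of variables. It then renormalizes the maximizer, controls the loss by Hölder's inequality, and rounds.

The proof in [4, 5] solves the LP

$$\max\ \sum_\alpha\theta_\alpha\mu_\alpha\quad\text{s.t.}\quad x\in\Omega_s,\quad 0\le\mu_\alpha\le1,\quad \mu_\alpha\le x_{ia}\ \ \forall\, ia\in\alpha . \tag{5.1.1}$$

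It then mixes $x$ with the uniform distribution, applies the inequality of arithmetic and geometric means (AM–GM), and rounds.

Once an optimum of the relaxation is supplied, either calculation is somewhat shorter than ours. Supplying it in polynomial time is the deep step, and it rests on a general method such as the ellipsoid or interior point method, with its convergence analysis. Our simplification is the removal of that step. Its place is taken by Proposition 3.2.1, which amounts to sorting $k$ numbers.

## 5.2 Bound relative to the LP relaxation

The proof in [4, 5] compares its output with the LP value, which can exceed the MAP value. Algorithm 1 has the same guarantee, although it never solves the LP.

**Proposition 5.2.1 (LP value).** *For every feasible point $(x,\mu)$ of (5.1.1), the output of Algorithm 1 satisfies $\epsilon(x_d)\ge k^{1-p}\sum_\alpha\theta_\alpha\mu_\alpha$.*

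*Proof.* Replace $\phi_\alpha(x^*)$ by $\mu_\alpha$ in (4.2.1). Since $0\le\mu_\alpha\le x_{ib}$ for $ib\in\alpha$, inequality (4.2.3) becomes

$$-p\,\Delta B\le\sum_b x_{ib}\big(P_b+R_b(2-t_b)^+\big).$$

Averaging (3.2.1) with the weights $x_{ib}$ shows again that $A+kB$ never decreases. Since $\mu_\alpha\le1$, the initial contribution of $\alpha$ is at least $\mu_\alpha$ times the left side of (4.2.4). We conclude as before. □

# Chapter 6. Synthesis and Conclusion

## 6.1 Summary

The $1/k^{p-1}$ bound can be obtained one node at a time. Each visit increases $A$ by at least $k$ times the amount by which it decreases $B$, whichever label is optimal at that node. This accounts for the factor $k$ gained over a random labeling. Table 6.1 compares the three proofs, which all end with the same rounding sweep.

| proof | global problem solved | outside result needed | key inequality |
|---|---|---|---|
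| $\ell_p$ spheres [1] | geometric program | efficient convex optimization | Hölder |
| LP rounding [4, 5] | linear program | efficient linear programming | AM–GM |
| two sweeps | none | none | $t(2-t)\le1$ |

*Table 6.1: Three proofs of the $1/k^{p-1}$ bound.*

## 6.2 Open questions

Algorithm 1 works for every order of the nodes, and our analysis ignores whatever the rounding sweep gains. Can a well chosen order give a better ratio? The algorithm also depends on the nonnegative parameterization used to write $\epsilon$. Is there an equally simple rule that is invariant to reparameterization?
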